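\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4-2}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{Extreme intensities of complex random states from a single recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the known extreme intensity statistics of a state drawn uniformly from the unit sphere of an $N$-dimensional complex Hilbert space, $N\ge2$. Cutting the simplex of intensities into $N$ pyramids expresses both extremes through one radial variable and the maximum in dimension $N-1$. The distribution of the minimum is then immediate, that of the maximum follows by integrating a power, and the first two moments of the maximum telescope into harmonic numbers. The Gumbel and Weibull limits follow, with errors $O(\ln^2N/N)$ and $O(1/N)$ at fixed scaled argument. The proof uses no integral transform, inclusion--exclusion, auxiliary exponential variables, or identity between binomial sums and harmonic numbers.
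\end{abstract}
\maketitle

The largest and smallest members of a random sample often say more about a system than the typical ones do. For independent variables their limit laws are classical \cite{Gumbel}. Exact results for correlated variables are scarcer, and random matrix theory supplies some of the best known \cite{TW}. Its conjectured connection with quantum chaos \cite{BGS} makes such results useful as benchmarks. The extreme components of a random vector, for instance, serve to test the ergodicity of many-body states \cite{Pal} and to estimate the fidelity of quantum circuits \cite{Micklitz}.

The benchmark for complex states was worked out by Lakshminarayan, Tomsovic, Bohigas and Majumdar \cite{LTBM}. Their theorem consists of the exact distribution of the maximum intensity, its first two moments and its Gumbel limit, together with the distribution, mean and Weibull limit of the minimum and a reflection relating the two extremes. These statements appear below as Eqs.~(\ref{law}) and (\ref{mean})--(\ref{reflect}).

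The intensities are distributed like the pieces of a randomly broken stick, and in that language the subject is old. The law of the longest piece goes back to Whitworth \cite{Whitworth} and Fisher \cite{Fisher}; for the limit laws see \cite{Levy,Darling,Holst}. The shortest complete treatments known to us have two separate parts. The distribution is found by inclusion--exclusion \cite{Feller,David}, which is also the second of the two derivations in \cite{LTBM}. The moments then need another argument. One may integrate the distribution and convert the resulting alternating binomial sums into harmonic numbers \cite{Schlemm,Pinelis}. Or one may represent the pieces as independent exponential variables divided by their sum, show that the ratios are independent of the sum, and apply R\'enyi's decomposition of the ordered exponentials \cite{Renyi,Holst}.

In this letter both parts are replaced by one observation about the cross sections of a pyramid. It amounts to subtracting the smallest intensity from all of them and renormalizing. This operation is not new: it is the normalized form of one step of R\'enyi's decomposition, and Shtembari and Caldwell \cite{SC} used it to find, by induction, the law of the sum of the $k$ shortest pieces. Theirs is the closest earlier argument. It treats a more general quantity, and each step produces a boundary term whose coefficient requires a further combinatorial identity. We arrange the induction for the maximum so that the boundary terms vanish, and take the moments and the minimum from the same step. The simplification claimed is for the theorem as a whole. For Eq.~(\ref{law}) in isolation, inclusion--exclusion remains at least as short.

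Let $(z_1,\ldots,z_N)$ be uniform on the unit sphere of $\mathbb C^N$, so that its density is proportional to $\delta(\sum_i|z_i|^2-1)$. Write $z_i=\sqrt{p_i}\,e^{i\theta_i}$. Since $d^2z_i=\frac12\,dp_i\,d\theta_i$, the vector $p$ of intensities is uniform on the simplex
\[
\Delta_N=\{p:\ p_i\ge0,\ p_1+\cdots+p_N=1\}.
\]
Denote its largest and smallest entries by $t_N$ and $s_N$. Then $t_1=1$, and always $s_N\le1/N\le t_N$.

For $N\ge2$, join the center $c=(1/N,\ldots,1/N)$ to each of the $N$ faces $p_i=0$. This cuts $\Delta_N$ into $N$ congruent pyramids with overlaps of zero volume. The base of each is a copy of $\Delta_{N-1}$ with a zero entry inserted. A point of a pyramid has the form
\[
p=rq+(1-r)c,\qquad 0\le r\le1,
\]
with $q$ in the base. The cross section at fixed $r$ is the base scaled by $r$, and its distance from the apex is proportional to $r$. The volume element is therefore a constant times $r^{N-2}\,dr\,dq$ (for $N=2$ the base is a point). Thus $r$ and $q$ are independent, $q$ is uniform on the base, and $r$ has density $(N-1)r^{N-2}$ on $[0,1]$.

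The entries of $p$ are in the same order as those of $q$. The smallest entry of $q$ is zero, and its largest is distributed as $t_{N-1}$. Hence
\begin{equation}
\label{rec}
s_N=\frac{1-r}{N},\qquad t_N=r\,t_{N-1}+\frac{1-r}{N},
\end{equation}
with $r$ independent of $t_{N-1}$. Nothing more about the ensemble will be needed.

Consider first $F(t,N)=\mathrm{Prob}(t_N\le t)$. Let $v_+^k$ mean $v^k$ for $v>0$ and zero otherwise, also when $k=0$. We show by induction that for all $N\ge1$ and all real $t$,
\begin{equation}
\label{law}
F(t,N)=\sum_{m=0}^N(-1)^m\binom Nm(1-mt)_+^{N-1}.
\end{equation}
For $N=1$ both sides are $0$ if $t<1$ and $1$ if $t\ge1$. Let $N\ge2$. If $t<1/N$, the left side is zero. So is the right side, because no term is truncated and
\begin{equation}
\label{diff}
\sum_{m=0}^N(-1)^m\binom Nm(1-mt)^{N-1}=0
\end{equation}
for every $t$. Indeed, up to sign this is the $N$th difference in $m$ of a polynomial of degree less than $N$, and each difference lowers the degree.

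Now let $t\ge1/N$. By Eq.~(\ref{rec}), $t_N\le t$ means that $t_{N-1}\le u$, where $u=1/N+(t-1/N)/r$. For $0\le m<N$ the quantity
\[
w_m=r(1-mu)=\frac{N-m}{N}\,r-m\Bigl(t-\frac1N\Bigr)
\]
increases linearly in $r$, from a nonpositive value at $r=0$ to $1-mt$ at $r=1$. The induction hypothesis therefore gives
\begin{align*}
F(t,N)&=\int_0^1(N-1)r^{N-2}F(u,N-1)\,dr\\
&=\sum_{m<N}(-1)^m\tbinom{N-1}m\int_0^1(N-1)(w_m)_+^{N-2}\,dr\\
&=\sum_{m<N}(-1)^m\tbinom{N-1}m\frac N{N-m}\,(1-mt)_+^{N-1}.
\end{align*}
This is Eq.~(\ref{law}), since $\binom{N-1}m\frac N{N-m}=\binom Nm$ and the term $m=N$ vanishes for $t\ge1/N$. On the interval $1/(k+1)\le t\le1/k$, with $1\le k<N$, the sum stops at $m=k$. That is the piecewise polynomial form given in \cite{LTBM}.

The moments do not require the distribution. From $\av{r^k}=(N-1)/(N-1+k)$ one has $\av{1-r}=1/N$, while the averages of $r^2$, $r(1-r)$ and $(1-r)^2$ are $N(N-1)$, $N-1$ and $2$, each divided by $N(N+1)$. Put $A_N=N\av{t_N}$ and $B_N=N(N+1)\av{t_N^2}$. Averaging the second of Eqs.~(\ref{rec}), and then its square, gives
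\[
A_N=A_{N-1}+\frac1N,\qquad B_N=B_{N-1}+\frac{2A_{N-1}}N+\frac2{N^2}.
\]
So $A_N$ grows by $1/N$ at each step, and $B_N-A_N^2$ grows by $1/N^2$. Both equal $1$ at $N=1$. With $H(N,k)=\sum_{n=1}^Nn^{-k}$ and Euler's constant $\gamma$, it follows that
\begin{align}
\label{mean}
\av{t_N}&=\frac{H(N,1)}N=\frac{\ln N+\gamma}N+O(N^{-2}),\\
\label{second}
\av{t_N^2}&=\frac{H(N,1)^2+H(N,2)}{N(N+1)}.
\end{align}
Since $H(N,2)=\pi^2/6+O(1/N)$, the standard deviation is
\begin{equation}
\label{sigma}
\begin{split}
\sigma(t_N)&=\frac1N\sqrt{\frac{NH(N,2)-H(N,1)^2}{N+1}}\\
&=\frac{\pi}{\sqrt6\,N}+O\Bigl(\frac{\ln^2N}{N^2}\Bigr).
\end{split}
\end{equation}

The large-$N$ limit is taken term by term, in the standard way. Fix a real $x$, and set $t=(\ln N+x)/N$ and $\lambda=e^{-x}=Ne^{-Nt}$. Let $a_m=\binom Nm(1-mt)_+^{N-1}$, which is zero for $m>N$. As $(1-v)_+\le e^{-v}$, for all large $N$ and every $m$ we have
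\[
0\le a_m\le\frac{(\lambda e^t)^m}{m!}\le\frac{(2\lambda)^m}{m!}.
\]
For fixed $m$, $a_m\to\lambda^m/m!$ because $Nt^2\to0$. Dominated convergence in Eq.~(\ref{law}) yields the Gumbel law,
\begin{equation}
\label{gumbel}
F\Bigl(\frac{\ln N+x}N,N\Bigr)\to\sum_{m\ge0}\frac{(-\lambda)^m}{m!}=\exp(-e^{-x}).
\end{equation}

The minimum is read directly from Eq.~(\ref{rec}), where $s_N>s$ means $r<1-Ns$. For $N\ge2$ and $s\ge0$,
\begin{equation}
\label{min}
\mathrm{Prob}(s_N\le s)=1-(1-Ns)_+^{N-1},\quad\av{s_N}=\frac1{N^2}.
\end{equation}
At fixed $x\ge0$ this gives the exponential member of the Weibull family,
\begin{equation}
\label{weibull}
\mathrm{Prob}(N^2s_N\le x)=1-e^{-x}+O(1/N).
\end{equation}
Finally, for $N\ge2$ and $1/N\le t\le1/(N-1)$, the sum in Eq.~(\ref{law}) is the vanishing sum in Eq.~(\ref{diff}) with its last term removed. On that interval, therefore,
\begin{equation}
\label{reflect}
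F(t,N)=(Nt-1)^{N-1}=\mathrm{Prob}\Bigl(s_N\ge\frac2N-t\Bigr),
\end{equation}
which is the reflection about $1/N$. This completes the proof of the theorem.

It was noted in \cite{LTBM} that the maximum reaches its limit much more slowly than the minimum. One more order in the passage to Eq.~(\ref{gumbel}) makes this quantitative. Keep $x$ fixed. For large $N$, uniformly in $m\le\ln N$,
\begin{align*}
\frac{m!\,a_m}{\lambda^m}&=e^{Nmt}(1-mt)^{N-1}\prod_{j=0}^{m-1}\Bigl(1-\frac jN\Bigr)\\
&=1-\frac{m^2\ln^2N}{2N}+O\Bigl(\frac{m^2\ln N}N\Bigr),
\end{align*}
by expanding the logarithm of each factor. For the remaining terms $e^m>N$, so
\[
\sum_{m>\ln N}m^2\frac{(2\lambda)^m}{m!}\le\frac1N\sum_{m\ge0}m^2\frac{(2e\lambda)^m}{m!}=O(1/N).
\]
This bounds the tails of both the exact and the expanded series. Using $\sum_mm^2(-\lambda)^m/m!=(\lambda^2-\lambda)e^{-\lambda}$, we obtain
\begin{equation}
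\label{rate}
F(t,N)=e^{-\lambda}\Bigl[1+\lambda(1-\lambda)\frac{\ln^2N}{2N}\Bigr]+O\Bigl(\frac{\ln N}N\Bigr).
\end{equation}
At each fixed $x\ne0$ the error in the Gumbel law thus has exact order $\ln^2N/N$, against $O(1/N)$ in Eq.~(\ref{weibull}).

All of the above concerns uniformly distributed complex states, since it is the uniform measure on the simplex that makes $r$ and $q$ independent. The agreement with kicked rotor eigenfunctions reported in \cite{LTBM} is a numerical finding and is not addressed here.

In summary, the intensities of a complex random state are those of a state in one dimension fewer, with a zero inserted, contracted toward the center of the simplex by an independent factor. The exact laws of both extremes, the moments and the limit laws all follow from this one relation by elementary calculus.

\end{document}
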